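# Changes in Graph Streams That Prototypes Can and Cannot See

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stream of attributed graphs can be monitored through the mean distances of its graphs to some prototypes. We ask which changes in distribution move these means, when vertices are not identified and distances are computed by optimal alignment. Prototypes selected from the data can all miss a change, even one that moves the Fréchet mean. Our main result is that arbitrarily small perturbations of the prototypes remove this defect: mean distances to the graphs in any neighbourhood of the data determine the distribution. This holds for bounded, non-negative or categorical attributes, and for arbitrary attributes of finite mean if prototypes may have one more vertex than the data. It holds although the graph domain is not of negative type, and it extends to the $p$-th power of the distance exactly when $p$ is not an even integer. For bounded attributes we derive a sequential test that detects every change, with polynomial delay in a special case.

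## Nomenclature

| Symbol | Meaning |
|---|---|
| $V,\ D$ | Space of attribute arrays and its dimension |
| $\Gamma,\ V_0$ | Group of vertex permutations and the subspace it fixes |
| $\mathcal G,\ d(\cdot,\cdot)$ | Graph domain $V/\Gamma$ and alignment distance |
| $Q,\ \widetilde Q,\ \tau$ | Nominal law, non-nominal law and change time |
| $U_\mu(r)$ | Shift of the mean dissimilarity to prototype $r$ |
| $B(x,\rho)$ | Open Euclidean ball |
| $W_1$ | Wasserstein distance between laws on $(\mathcal G,d)$ |

## I. Introduction

Most change detection tests operate on numeric sequences. To apply them to graphs, Zambon, Alippi and Livi [1] replace each graph $g$ by its dissimilarity representation
$$\zeta(g)=[d(g,r_1),\dots,d(g,r_M)]^\top$$
and monitor the mean of this vector. Their implementation selects the prototypes $r_m$ among the training graphs. Their theory relates significance levels in the two domains, assuming that $\zeta$ is bilipschitz and that the data lie in a cone around an asymmetric graph.

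An embedding that separates graphs, however, need not separate distributions once it is averaged. We therefore ask: *which changes move the mean of the dissimilarity representation, and where must the prototypes be placed?*

### A. Problem formulation

We use the orbit representation of the graph alignment space [2, Thm. 3.1]. Fix $N\ge2$, and let $V$ be the space of $N\times N$ arrays with entries in $\mathbb R^\ell$, with Frobenius norm $|\cdot|$. Diagonal entries are vertex attributes and the other entries are edge attributes. Absent vertices and edges have attribute $0$. One may restrict $V$ to symmetric arrays, or to arrays with zero diagonal.

The group $\Gamma=S_N$ permutes rows and columns simultaneously. Graphs with at most $N$ vertices form the space $\mathcal G=V/\Gamma$, with metric
$$d(x,r)=\min_{\gamma\in\Gamma}|x-\gamma r|.$$
We identify Borel measures on $\mathcal G$ with $\Gamma$-invariant measures on $V$.

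The stream consists of independent graphs $g_t$, with law $Q$ for $t<\tau$ and $\widetilde Q\ne Q$ afterwards. For $p>0$ and a signed measure $\mu$, define
$$U_\mu(r)=\int d(x,r)^p\,d\mu(x).\tag{1}$$
A prototype $r$ *sees* the change if $U_{Q-\widetilde Q}(r)\neq0$. The representation of [1] corresponds to $p=1$.

### B. Contribution and paper organization

The contributions are:

- A uniqueness theorem: under a mild support condition, every change is seen by prototypes arbitrarily close to the graphs it affects. Graphs with automorphisms are allowed, and no cone condition is needed.
- A sequential test that detects every change on a bounded set of graphs, with polynomial bounds in a special case.
- Exact examples showing that neither the perturbation of the prototypes nor the restriction on $p$ can be dropped.

Section II reviews earlier work. Sections III, IV and V present the three contributions in order, and Section VI concludes. Proofs are in the appendices.

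## II. Related work

Recovering a measure from a potential such as (1) is a classical problem in normed spaces. Even exponents are already exceptional in the equimeasurability theorem of Plotkin and Rudin [3]. Linde [4] and Gorin and Koldobskii [5] treat many Banach spaces. These results rely on a linear structure, which $\mathcal G$ lacks.

For metric spaces of negative type, $Q\mapsto U_Q$ with $p=1$ is injective exactly when the space has strong negative type; see Lyons [6, Rem. 3.4]. This is the basis of energy tests. As injective examples outside negative type, Lyons mentions certain finite spaces and $L^p$ spaces. Section V shows that $\mathcal G$ is in general not of negative type, so this criterion does not apply.

Another approach uses the whole distribution of $d(g,r)$ for each $r$, that is, the measures of all balls [7], [8]. We show that on $\mathcal G$ one moment suffices, with centres only near the data. The max filtering literature [9] studies closely related features, but its separation theorems concern individual graphs. To our knowledge, uniqueness for (1) on $\mathcal G$ has not been established before.

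Our strategy, in which partial analyticity is played against a boundary point of the support, is that of Holmgren's theorem [10, Ch. 8] and of the support theorems of Boman and Quinto [11]. Lemma 3 below is an instance of that theory, proved directly for completeness. The new step is to find a direction in which alignment creates no singularities, and a point at which the problem becomes Euclidean.

## III. Visibility of changes in a stream of graphs

### A. The approach

In Euclidean space, a power of the Laplacian recovers $\mu$ from $U_\mu$. This fails on $\mathcal G$, because $d(x,\cdot)$ has a crease wherever the optimal alignment switches. Graphs far from $r$ can thus create singularities of $U_\mu$ at $r$.

Some motions of a prototype never switch the alignment. Let $V_0$ be the subspace fixed by $\Gamma$. Adding an element of $V_0$ adds one vector to all edge attributes and one vector to all vertex attributes. For a unit vector $e\in V_0$ we have $\langle\gamma r,e\rangle=\langle r,e\rangle$ for all $\gamma$, hence
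$$d(y,r+se)^2=d(y,r)^2-2s\langle y-r,e\rangle+s^2.\tag{2}$$
Along $e$, distant graphs therefore contribute analytically. If $U_\mu$ vanishes near $r$, the contribution of nearby graphs must be analytic too. We show that this prevents the support of $\mu$ from ending in direction $e$.

### B. Theoretical results

We make two assumptions on a finite signed measure $\mu$ on $\mathcal G$.

- **(H1)** $\int|x|^p\,d|\mu|(x)<\infty$.
- **(H2)** $\operatorname{supp}\mu$ contains no set of the form $x+V_0$.

Three lemmas prepare the main result. The first describes $\mathcal G$ near a point.

**Lemma 1.** *Let $x_0\in V$ have stabiliser $H$, and let $\rho>0$ satisfy $6\rho<|x_0-\gamma x_0|$ for all $\gamma\notin H$. Put $B=B(x_0,2\rho)$. Then $\Gamma B$ is a disjoint union of $[\Gamma:H]$ images of $B$, and every point of $B$ has stabiliser contained in $H$. Moreover,*
$$d(y,r)=\min_{\gamma\in H}|y-\gamma r|\qquad\text{for }y\in B,\ r\in B(x_0,\rho).$$

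The second quantifies (2). Here $\partial_e$ denotes the derivative in $r$ along $e$.

**Lemma 2.** *Let $e\in V_0$ be a unit vector and $\beta\in\mathbb R$. Whenever $d(y,r)>0$,*
$$\left|\partial_e^n\,d(y,r)^\beta\right|\le 2^{|\beta|+n}\,n!\;d(y,r)^{\beta-n}\qquad(n\ge0).$$
*The same bound holds for Euclidean distance in any unit direction.*

The third is purely Euclidean.

**Lemma 3.** *Suppose that $p>0$ is not an even integer. Let $\nu$ be a compactly supported finite signed measure on a Euclidean space $E$, let $e\in E$ be a unit vector, and put $u(r)=\int|r-y|^p\,d\nu(y)$. Suppose that on a ball around $x_0\in\operatorname{supp}\nu$ all derivatives $\partial_e^nu$ exist and satisfy $|\partial_e^nu|\le A^{n+1}n!$ for some constant $A$. Then $x_0+se\in\operatorname{supp}\nu$ for all sufficiently small $|s|$.*

**Theorem 1.** *Suppose that $p>0$ is not an even integer, and that $\mu\ne0$ satisfies (H1) and (H2). Then there is $x_0\in\operatorname{supp}\mu$ such that every neighbourhood of $x_0$ contains a prototype $r$ with $U_\mu(r)\ne0$.*

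The proof uses only that $\Gamma$ is a finite orthogonal group. It therefore also covers hypergraphs, and $N$-point clouds under optimal quadratic matching.

**Corollary 1.** *Let $p$ be as in Theorem 1, and let $Q,\widetilde Q$ have finite $p$-th moments. Suppose that one of the following holds almost surely under both laws:*

1. *all edge attributes, including null ones, lie in a fixed closed proper subset of $\mathbb R^\ell$;*
2. *at least one edge is absent;*
3. *the graph has at most $N-1$ vertices.*

*If $U_Q=U_{\widetilde Q}$ on a neighbourhood of $\operatorname{supp}Q\cup\operatorname{supp}\widetilde Q$, then $Q=\widetilde Q$.*

Case 1 includes bounded weights, non-negative weights and finite alphabets. Case 3 places no restriction on the range of the attributes.

By duality, linear models on dissimilarity representations are universal.

**Corollary 2.** *Let $p$ be as in Theorem 1, let $K\subset\mathcal G$ be compact, and let $\Omega\supset K$ be open. Then the functions $d(\cdot,r)^p$, $r\in\Omega$, span a dense subspace of $C(K)$.*

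## IV. Implementations

In this section $p=1$, and both laws are supported on a compact set $K$ of diameter $\Delta>0$.

### A. Change detection with perturbed prototypes

If $K$ is infinite, no finite prototype set sees every change. Indeed, any $M+2$ graphs carry a non-zero signed measure of mass zero that annihilates $M$ given functions.

We therefore take a sequence $r_1,r_2,\dots$ whose closure contains a neighbourhood of $K$. Training graphs perturbed by i.i.d. isotropic Gaussian noise, of any positive variance, almost surely form such a sequence. We regard the sequence as fixed and the nominal means $U_Q(r_m)$ as known. Given $\alpha\in(0,1)$, let $\widehat\tau$ be the first $t$ such that, for some $m,n\le t$,
$$\Big|\frac1n\sum_{i=t-n+1}^{t}d(g_i,r_m)-U_Q(r_m)\Big|>\Delta\sqrt{\frac{\log(4t^4/\alpha)}{2n}}.\tag{3}$$

**Proposition 1.**

1. *For each $\varepsilon>0$ there are $M$ and $\eta>0$ such that, for all laws on $K$,*
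$$W_1(Q,\widetilde Q)\ge\varepsilon\quad\Longrightarrow\quad\max_{m\le M}|U_{Q-\widetilde Q}(r_m)|\ge\eta.$$
2. *If no change occurs, then $\mathbb P(\widehat\tau<\infty)\le\alpha$.*
3. *Suppose that $|U_{Q-\widetilde Q}(r_m)|\ge\eta$. If $t=\tau+n-1\ge m$ and $n\ge2\Delta^2\eta^{-2}\log(4t^4/\alpha)$, then $\mathbb P(\widehat\tau>t)\le\alpha/(4t^4)$.*

*In particular, under every change an alarm is raised almost surely.*

### B. A special case: non-negative attributes and a spare vertex

Proposition 1 gives no bound on $M$ or $\eta$. A separate, constructive argument gives polynomial bounds when attributes are non-negative, as with weights or one-hot labels, and prototypes may have a spare vertex.

**Proposition 2.** *Suppose that all graphs in $K$ have at most $N-1$ vertices and non-negative attribute coordinates, and let $\delta>0$. There are $q=q(D)$ and $C=C(D,\Delta,\delta)$ with the following property. For every $\varepsilon\in(0,1)$ there is a set $R_\varepsilon$ of at most $C\varepsilon^{-q}$ prototypes, all within distance $\delta$ of $K$, such that for all laws on $K$*
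$$W_1(Q,\widetilde Q)\ge\varepsilon\quad\Longrightarrow\quad\max_{r\in R_\varepsilon}|U_{Q-\widetilde Q}(r)|\ge\varepsilon^q/C.$$

If $R_\varepsilon$ is listed first, test (3) raises an alarm no later than $O\big(\varepsilon^{-2q}\log(2\tau/(\varepsilon\alpha))\big)$ steps after any such change, with probability at least $1-\alpha$.

## V. Examples of invisible changes

The next result delimits Theorem 1.

**Proposition 3.**

1. *If $p$ is an even integer, there is a change between finitely supported laws that no prototype sees.*
2. *Let $p=1$ and $N\ge6$. There are eight undirected graphs with positive edge weights, and laws $Q_\lambda$, $0<\lambda<1$, each with exactly these graphs as its support, such that none of the eight sees any change of $\lambda$. Yet different values of $\lambda$ give disjoint sets of Fréchet means.*
3. *If $D\ge2$ and $p$ is not an even integer, any given change between finitely supported laws is seen by Lebesgue-almost every prototype.*

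In part 2, every rule that selects prototypes from the data leaves the mean of $\zeta$ unchanged. This includes the k-Centres rule used in [1]. The failure persists when all eight graphs are used, although $\zeta$ is then injective, and hence bilipschitz, on the support. The energy distance between the laws also vanishes. By part 3, a single prototype perturbed by Gaussian noise sees a given change of $\lambda$ almost surely.

## VI. Conclusions

Under (H1) and (H2), mean alignment distances lose no information about the law of a graph stream, provided prototypes can move slightly away from the data. They may then carry attributes just outside the original range, such as small negative weights. Without this freedom, even a change of Fréchet mean can be missed.

Two questions remain open. We do not know whether (H2) can be removed; this matters only for changes involving complete graphs on exactly $N$ vertices with unrestricted attributes. We also have no rate outside Section IV-B, where the exponent $q$ is large and not optimised. All results concern the exact alignment distance, and do not cover its heuristic approximations or general edit costs.

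## Appendix A: Proofs of Section III

### A. Proof of Lemma 1

Elements of $H$ preserve $B$, and the other elements map $B$ to a disjoint ball. This gives the first two claims. For the last, note that $|y-r|<3\rho$, whereas for $\gamma\notin H$
$$|y-\gamma r|\ge|x_0-\gamma x_0|-3\rho>3\rho.\qquad\blacksquare$$

### B. Proof of Lemma 2

Write $d=d(y,r)$ and $t=\langle y-r,e\rangle$. Since $t=\langle y-\gamma r,e\rangle$ for every $\gamma$, we have $|t|\le d$. Both complex roots of the polynomial $s^2-2st+d^2$ in (2) thus have modulus $d$.

Its power with exponent $\beta/2$ is therefore holomorphic for $|s|<d$. On $|s|=d/2$ the polynomial has modulus between $d^2/4$ and $9d^2/4$, so the power is bounded by $2^{|\beta|}d^\beta$. Cauchy's estimate gives the claim. The Euclidean case is that of the trivial group. $\blacksquare$

### C. Proof of Lemma 3

Let $k=\dim E$. Assume that $x_0=0$ and that the derivative bounds hold on $B(0,4\sigma)$. Write $x=(t,w)$, where $t$ is the coordinate along $e$; if $k=1$ there is no $w$.

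**1.** We first establish an inversion formula. Let $T$ be the Fourier multiplier $|\xi|^{k+p}$. We use two standard facts [12, Ch. II]:

- Away from the origin, the Fourier transform of $|x|^p$ equals $c|\xi|^{-k-p}$. Here $c\neq0$ because $p$ is not an even integer.
- $T$ is convolution with a tempered distribution that equals $c'|x|^{-2k-p}$ away from the origin, where $c'$ may be zero.

Splitting the latter distribution into a compactly supported part and a tail gives
$$|T\psi(x)|\le C(1+|x|)^{-2k-p},\tag{4}$$
uniformly for $\psi$ in a bounded subset of the Schwartz space. We claim that every Schwartz function satisfies
$$\int|x-y|^p\,T\psi(x)\,dx=c\,\psi(y).\tag{5}$$

If $\widehat\psi$ vanishes near $0$, this follows from the first fact. In general, take $\chi\in C_c^\infty$ equal to $1$ near $0$, and put $\widehat{\psi_\lambda}(\xi)=\chi(\xi/\lambda)\widehat\psi(\xi)$. Then (5) holds for $\psi-\psi_\lambda$.

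We have $\psi_\lambda(x)=\lambda^kf_\lambda(\lambda x)$, where $\widehat{f_\lambda}(\xi)=\chi(\xi)\widehat\psi(\lambda\xi)$. The family $(f_\lambda)_{0<\lambda\le1}$ is bounded in the Schwartz space, and $T\psi_\lambda(x)=\lambda^{2k+p}(Tf_\lambda)(\lambda x)$. By (4), both sides of (5) for $\psi_\lambda$ are $O(\lambda^k)$. Letting $\lambda\to0$ proves (5). Fubini's theorem now gives
$$c\int\psi\,d\nu=\int u\,T\psi\,dx.\tag{6}$$

**2.** Next we show that, for $\psi\in C_c^\infty(B(0,\sigma))$ and $n\ge1$,
$$\Big|\int\partial_e^n\psi\,d\nu\Big|\le C^{n+1}n!\,\big(\|T\psi\|_\infty+\|\psi\|_1\big),\tag{7}$$
with $C$ independent of $n$ and $\psi$.

We use Ehrenpreis cutoffs [10]. Convolve the indicator of $[-5\sigma/2,5\sigma/2]$ with $n$ copies of a fixed smooth probability density, rescaled to have support in $(-\sigma/(2n),\sigma/(2n))$. The resulting function $a_n$ takes values in $[0,1]$, equals $1$ on $[-2\sigma,2\sigma]$, and vanishes outside $[-3\sigma,3\sigma]$. It satisfies $|a_n^{(j)}|\le(C_1n)^j$ for $j\le n$.

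Put $\chi_n(t,w)=a_n(t)\mathbf 1_{\{|w|<2\sigma\}}$. This function equals $1$ on $B(0,2\sigma)$ and is supported in $B(0,4\sigma)$. Apply (6) to $\partial_e^n\psi$ and integrate by parts in $t$:
$$c\int\partial_e^n\psi\,d\nu=(-1)^n\int\partial_e^n(\chi_nu)\,T\psi\,dx+\int(1-\chi_n)\,u\,\partial_e^nT\psi\,dx.$$

By Leibniz's rule, $|\partial_e^n(\chi_nu)|\le A\,((C_1+A)n)^n$. Since $n^n\le3^nn!$, the first integral obeys (7).

In the second integral $|x|\ge2\sigma$, so $|x-y|\ge|x|/2\ge\sigma$ for $y\in\operatorname{supp}\psi$. The Euclidean case of Lemma 2, with $\beta=-2k-p$, gives
$$|\partial_e^nT\psi(x)|\le C\,n!\,(2/\sigma)^n\,|x|^{-2k-p}\,\|\psi\|_1.$$
Since $|u(x)|\le C(1+|x|)^p$ and $|x|^{-2k}$ is integrable at infinity, this integral also obeys (7).

**3.** Suppose that $s_1e\notin\operatorname{supp}\nu$ for some $|s_1|<\sigma/2$. Choose $0<\varepsilon<\sigma/2$ such that $\nu$ vanishes on $B(s_1e,2\varepsilon)$. For $\psi\in C_c^\infty(B(0,\varepsilon))$, put
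$$F(s)=\int\psi(x-se)\,d\nu(x),\qquad|s|<\sigma/2.$$
The norms in (7) are translation invariant, so (7) shows that $F$ is real analytic. It vanishes near $s_1$, hence $F(0)=0$. As $\psi$ was arbitrary, $0\notin\operatorname{supp}\nu$, a contradiction. $\blacksquare$

### D. Proof of Theorem 1

**1.** Let $S=\operatorname{supp}\mu\subset V$. Choose $x\in S$ whose stabiliser $H$ has the smallest cardinality among all points of $S$. By (H2), there is a unit vector $e\in V_0$ with $x+\mathbb Re\not\subset S$.

The set $\{s:x+se\in S\}$ is closed, non-empty and different from $\mathbb R$, so it is not open. Hence there is $x_0\in S\cap(x+\mathbb Re)$ such that
$$x_0+se\notin S\quad\text{for arbitrarily small values of }|s|.\tag{8}$$
Since $\Gamma$ fixes $e$, the stabiliser of $x_0$ is also $H$.

Suppose, for a contradiction, that $U_\mu=0$ on some ball $B(x_0,\rho)$. Decrease $\rho$ so that Lemma 1 applies, and put $B=B(x_0,2\rho)$.

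**2.** Let $E$ be the subspace fixed by $H$. It contains $x_0$ and $e$. By Lemma 1, each point of $S\cap B$ has stabiliser contained in $H$. By minimality, that stabiliser equals $H$, so $S\cap B\subset E$.

The restriction $\nu$ of $\mu$ to $B$ is therefore a compactly supported measure on $E$, and $x_0\in\operatorname{supp}\nu\subset S$. Let $u$ be its Euclidean potential, as in Lemma 3.

For $r\in E\cap B(x_0,\rho)$ and $y\in B$, Lemma 1 gives $d(y,r)=|y-r|$. By the invariance of $\mu$, the equation $U_\mu(r)=0$ becomes
$$[\Gamma:H]\;u(r)=-\int_{V\setminus\Gamma B}d(y,r)^p\,d\mu(y).\tag{9}$$

**3.** For $y\notin\Gamma B$ we have $d(y,x_0)\ge2\rho$, so $d(y,r)\ge\rho$. Lemma 2 gives
$$|\partial_e^n\,d(y,r)^p|\le2^p\,n!\,(2/\rho)^n\,(|y|+|x_0|+\rho)^p.$$
By (H1), we may differentiate (9) under the integral sign. We obtain $|\partial_e^nu|\le A^{n+1}n!$ on $E\cap B(x_0,\rho)$, for some $A$. Lemma 3 now gives $x_0+se\in S$ for all small $|s|$, contradicting (8). $\blacksquare$

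### E. Proofs of Corollaries 1 and 2

Each case of Corollary 1 confines $\operatorname{supp}(Q-\widetilde Q)$ to a closed set of arrays. It suffices to move any array $x$ out of that set by adding a common vector $v$ to all its edges. In case 1, choose $v$ so that $x_{12}+v$ is not an allowed attribute. In case 2, choose $v\ne-x_{ij}$ for all $i\ne j$. Case 3 implies case 2. Thus (H2) holds and Theorem 1 applies.

Every finite signed measure on a compact set satisfies (H1) and (H2). By Theorem 1, only the zero measure on $K$ annihilates the functions in Corollary 2. The Riesz representation and Hahn–Banach theorems give density. $\blacksquare$

## Appendix B: Proofs of Sections IV and V

### A. Proof of Proposition 1

**1.** The pairs of laws on $K$ with $W_1\ge\varepsilon$ form a weakly compact set. The open sets of pairs
$$\Big\{\max_{m\le M}|U_{Q-\widetilde Q}(r_m)|>1/M\Big\}$$
increase with $M$. They cover this compact set, by Theorem 1 and the continuity of $U_{Q-\widetilde Q}$. Hence one of them covers it.

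**2.** On $K$, each $d(\cdot,r_m)$ ranges in an interval of length at most $\Delta$. By Hoeffding's inequality [13], an average of $n$ independent such variables exceeds its mean by $h$ or more with probability at most $\exp(-2nh^2/\Delta^2)$, and likewise for the lower tail. Without a change, each event (3) thus has probability at most $\alpha/(2t^4)$. Summing over $m,n\le t$ and over $t$ gives $\alpha\pi^2/12<\alpha$.

**3.** Under the stated conditions, the threshold in (3) is at most $\eta/2$. If $\widehat\tau>t$, the average over the $n$ post-change graphs deviates from its mean by at least $\eta/2$, in a specified direction. This has probability at most $\exp(-n\eta^2/(2\Delta^2))\le\alpha/(4t^4)$. The conditions hold for all large $n$, which with part 1 gives the final assertion. $\blacksquare$

### B. Proof of Proposition 2

We build bump functions from distances, and then use successive approximation as in the usual proof of Tietze's extension theorem.

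**1.** Represent each $z\in K$ with vertex $N$ null. Let $f\in V$ be a non-negative unit array supported on row and column $N$. We claim that
$$d(x,z-sf)^2=d(x,z)^2+s^2\qquad(x,z\in K,\ s\ge0).\tag{10}$$

We have $|z-sf|^2=|z|^2+s^2$, and $\langle\gamma x,z-sf\rangle\le\langle\gamma x,z\rangle$ for every $\gamma$. Moreover, $\langle\gamma x,z\rangle$ is maximised by some $\gamma$ that places a null vertex of $x$ in position $N$. Indeed, swapping a null vertex into that position only replaces zero entries facing $z$ by non-negative ones. For this $\gamma$ we have $\langle\gamma x,f\rangle=0$. The two maxima over $\gamma$ therefore agree, which proves (10).

**2.** Let $J=D+1$. The integral formula for finite differences gives, with $c_J>0$,
$$\kappa(\rho):=\sum_{j=0}^J(-1)^{j+1}\binom Jj\sqrt{\rho^2+1+j}=c_J\int_{[0,1]^J}\Big(\rho^2+1+\sum_iv_i\Big)^{\frac12-J}dv.$$
Thus $\kappa$ is positive and decreasing on $[0,\infty)$, and $\kappa(\rho)+|\kappa'(\rho)|\le C(1+\rho)^{-2D-1}$. By (10),
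$$\kappa\big(d(x,z)/s\big)=\frac1s\sum_{j=0}^J(-1)^{j+1}\binom Jj\,d\big(x,\,z-s\sqrt{1+j}\,f\big).\tag{11}$$

**3.** Let $Z_s$ be a maximal $s$-separated subset of $K$. At most $(2R+1)^D$ of its points lie within distance $Rs$ of a given $x$. To see this, take their representatives nearest to $x$ and compare Euclidean volumes.

Put $\rho_z(x)=d(x,z)/s$. Summing over dyadic shells gives a constant $b=b(D)$ such that, for $x,x'\in K$,
$$\sum_{z\in Z_s}(1+\rho_z(x))\,\kappa(\rho_z(x))\le b,\qquad\sum_{z\in Z_s}\big|\kappa(\rho_z(x))-\kappa(\rho_z(x'))\big|\le\frac{b\,d(x,x')}s.$$
The second bound follows from the mean value theorem when $d(x,x')\le s$. Otherwise it follows from the first, after enlarging $b$. By maximality of $Z_s$, we also have $\sum_z\kappa(\rho_z(x))\ge\kappa(1)$.

Put $a=\kappa(1)/b\in(0,1]$ and
$$P_s\phi(x)=\frac1b\sum_{z\in Z_s}\kappa(\rho_z(x))\,\phi(z).$$
For Lipschitz $\phi$ on $K$, the preceding bounds give
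$$\|\phi-P_s\phi\|_\infty\le(1-a)\|\phi\|_\infty+s\operatorname{Lip}\phi,\qquad\operatorname{Lip}(P_s\phi)\le\|\phi\|_\infty/s.\tag{12}$$

**4.** Set
$$\theta=1-\frac a2,\qquad s_i=\frac{\delta}{\sqrt{J+1}}\Big(\frac a8\Big)^i,\qquad A=\max\Big\{\Delta,\frac{2s_0}a\Big\}.$$
Let $\phi_0$ be $1$-Lipschitz and vanish at some point of $K$. Define $\phi_{i+1}=\phi_i-P_{s_i}\phi_i$. Induction using (12) and $\theta\ge1/2$ gives
$$\|\phi_i\|_\infty\le A\theta^i,\qquad\operatorname{Lip}\phi_i\le\frac{aA\theta^i}{2s_i}.$$

Let $I$ be the least positive integer with $2A\theta^I\le\varepsilon/2$. Then $s_I^{-1}\le C\varepsilon^{-\omega}$, where $\omega=\log(a/8)/\log\theta$ depends only on $D$. Define
$$R_\varepsilon=\big\{z-s_i\sqrt{1+j}\,f:\ 0\le i<I,\ z\in Z_{s_i},\ 0\le j\le J\big\}.$$
These prototypes lie within $\delta$ of $K$. Since $|Z_{s_i}|\le Cs_i^{-D}$, there are at most $C\varepsilon^{-\omega D}$ of them.

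**5.** Let $\mu=Q-\widetilde Q$ and $\eta=\max_{R_\varepsilon}|U_\mu|$. From $\phi_0=\phi_I+\sum_{i<I}P_{s_i}\phi_i$ and (11),
$$\Big|\int\phi_0\,d\mu\Big|\le\frac\varepsilon2+C\eta\sum_{i<I}s_i^{-D-1}\le\frac\varepsilon2+C\eta\,\varepsilon^{-\omega(D+1)}.$$
By Kantorovich–Rubinstein duality, the supremum of the left side over $\phi_0$ is $W_1(Q,\widetilde Q)$. The proposition follows with $q=1+\omega(D+1)$. $\blacksquare$

### C. Proof of Proposition 3

**1.** Fix $x\in V$ and a unit vector $e\in V_0$. The graphs $x+ie$, $0\le i\le p+1$, are distinct, since their inner products with $e$ differ. Give the $i$-th graph weight $2^{-p}\binom{p+1}i$. The even indices define $Q$ and the odd indices define $\widetilde Q$.

By (2), $s\mapsto d(r,x+se)^p$ is a polynomial of degree $p$. Its finite difference of order $p+1$ vanishes, so $U_{Q-\widetilde Q}(r)=0$ for every $r$.

**2.** Take a complete graph $x_0$ with positive weights, in which edges $\{1,j\}$ and $\{2,j\}$ have equal weight for each $j\ge3$, and no other weights coincide. Its stabiliser is $\{\mathrm{id},(1\,2)\}$.

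For $j=1,\dots,4$, let $f_j$ be the unit array that raises edge $\{1,j+2\}$ and lowers edge $\{2,j+2\}$ by the same amount. Let $e\in V_0$ be the unit array that raises all edges equally. These five arrays are orthonormal, and $(1\,2)$ maps $f_j$ to $-f_j$.

Let $O$ be a $4\times4$ orthogonal matrix with entries $\pm\frac12$. For $i=1,\dots,4$, put
$$a_i=x_0+\varepsilon f_i,\qquad b_i=x_0+\varepsilon\sum_jO_{ij}f_j+\frac{\varepsilon}{\sqrt8}\,e.$$
For small $\varepsilon>0$ the weights are positive, and Lemma 1 gives
$$d(a_i,a_j)=d(b_i,b_j)=\sqrt2\,\varepsilon\quad(i\ne j),$$
$$d(a_i,b_j)=\varepsilon\sqrt{2-1+\tfrac18}=\tfrac34\sqrt2\,\varepsilon\quad\text{for all }i,j.$$
Each of the eight graphs therefore has mean distance $\frac34\sqrt2\,\varepsilon$ to the $a_i$, and the same mean distance to the $b_i$. Hence none of them sees a change of $\lambda$ in
$$Q_\lambda=\frac{1-\lambda}4\sum_i\delta_{a_i}+\frac\lambda4\sum_i\delta_{b_i}.$$

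By (2), any minimiser $r$ of $\int d(y,r)^2\,dQ_\lambda(y)$ satisfies
$$\langle r,e\rangle=\int\langle y,e\rangle\,dQ_\lambda(y)=\langle x_0,e\rangle+\lambda\varepsilon/\sqrt8.$$
The sets of Fréchet means are thus disjoint.

If the term in $e$ is omitted from $b_i$, the cross distances become $\varepsilon<\frac34\sqrt2\,\varepsilon$. The mean distance between the two groups is then smaller than the mean distance within them, so $\mathcal G$ is not of negative type.

**3.** Write $Q-\widetilde Q=\sum_ic_i\delta_{g_i}$, with distinct graphs $g_i$ and $c_i\ne0$. Remove from $V$ the finitely many hyperplanes that bisect two distinct representatives of the same $g_i$. On each remaining cell,
$$U_{Q-\widetilde Q}(r)=\sum_ic_i|r-x_i|^p$$
for fixed representatives $x_i$ of the $g_i$.

The right side is real analytic on the connected set $V\setminus\{x_i\}_i$. It is not identically zero, because exactly one of its terms fails to be smooth at $x_1$. Its zero set therefore has Lebesgue measure zero. $\blacksquare$
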